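# Sharp Error Bounds for Source-Space Guidance with Arbitrary Bounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained flow-based model can be steered toward high reward at test time by tilting its Gaussian source distribution. Source Parallel Tempering (SPT) does this without gradients, so it applies to binary rewards. Its error bound, however, requires a Lipschitz reward, as do the later Wasserstein bounds known to us. We remove this requirement. For every bounded Borel reward and every bi-Lipschitz learned map, we determine the worst 2-Wasserstein guidance error compatible with an $L_2$ map error $\epsilon$, up to dimension-free constants. For Lipschitz rewards we improve the known constant to its optimal order in the guidance strength. For binary rewards the worst-case error is never of smaller order than $\epsilon^{2/3}$, and this is its exact order for convex events and their complements. For convex bodies the upper bound is uniform in the guidance strength and covers hard conditioning.

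## 1. Introduction

Flow-based generative models (GMs) learn a map from a Gaussian source to a data distribution $p$. Test-time guidance uses such a model, without retraining, to sample the reward-tilted distribution

$$\tilde p(dx)\propto e^{\beta R(x)}\,p(dx),\tag{1}$$

where $R$ is a reward and $\beta>0$. Wang, Keller, Transue, Brown, Strohmer and Wang [1] proposed SPT, which runs parallel tempering in the source space. They proved that, for a bounded Lipschitz reward, its stationary error in $W_2$ is at most linear in the $L_2$ error $\epsilon$ of the learned map.

Two questions remain. First, a main reason to use a gradient-free method is that the reward may be discontinuous. The dynamical-system experiments of [1] use such rewards, and the theorem does not cover them. Second, there is no matching lower bound. It is therefore unclear which property of the reward governs the error, and how much of the exponential dependence on $\beta$ is necessary.

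### 1.1. Our Contribution

We introduce a modulus $\mathcal M(\epsilon)$ that measures the local oscillation of $R$ in a negative Sobolev norm on the source space. We prove that the worst-case guidance error is comparable to $\epsilon+\beta\mathcal M(\epsilon)$ for **each** bounded Borel reward (Theorem 3.3). The upper bound contains the bound of [1] as a special case.

Write $\kappa=e^{\beta(\sup R-\inf R)}$, and let $L$ be the Lipschitz constant of the learned map. Theorems 3.4 and 3.5 give the following orders.

| Reward | Bound of [1] | Optimal order, proved here |
|---|---|---|
| $L_R$-Lipschitz | $(\sqrt\kappa+\beta LL_R\kappa^{3/2})\epsilon$ | $\big(\sqrt\kappa+\beta LL_R\kappa/\sqrt{\log(1+\kappa)}\big)\epsilon$ |
| Binary, convex event or its complement | not covered | $\epsilon^{2/3}$ |
| Binary, worst case under a margin condition | not covered | $\epsilon^{1/3}/\sqrt{\log(1/\epsilon)}$ |

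In the first row, optimality refers to the two $\kappa$-dependent coefficients. Combining these results with a standard mixing estimate gives an end-to-end guarantee for SPT with discontinuous rewards (Corollary 4.1).

### 1.2. Additional Related Works

Source steering was analyzed in [2] under a uniform bound on the velocity error. Luu, Hartmann and Wang [3] extend SPT to few-step maps. They prove a dimension-dependent $O(\sqrt\epsilon)$ bound for bounded Lipschitz weights. Their weights may vanish, so neither their result nor ours contains the other.

Wasserstein stability of a posterior with respect to its prior is studied in [4–7], with the posterior error measured in $W_1$ or related metrics and under Lipschitz-type conditions on the likelihood. Total variation bounds [4] avoid such conditions, but $\epsilon$ does not control total variation. Tolsa [9] and Peyre [8] bound $W_2$ after multiplication by a regular bump function.

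Several ingredients are borrowed. The exponential interpolation in our upper bound is that of [1]; see also [11]. The comparison of $W_2$ with a negative Sobolev norm goes back to Loeper [10] and Peyre [8]. Maximizing a single expectation over a Wasserstein ball is the subject of distributionally robust optimization [12]. The exponent $2/3$ is known for the *probability* that an $L_2$ perturbation crosses a threshold [13, 14]. Inserting that estimate into the argument of [1] gives only $\epsilon^{1/3}$ in $W_2$. Our logarithmic gains use the same mechanism as Talagrand's $L_1$–$L_2$ inequality [15].

### 1.3. Organization

Section 2 fixes the setting. Section 3 states the stability results, and Section 4 applies them to SPT. Section 5 gives examples and Section 6 discusses limitations. Formal statements and proofs are in Appendix A.

## 2. Background: Flow-based GMs

Let $q=\mathcal N(0,I_d)$; we use the same letter for its density. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L_2(q)$.

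Flow matching fits a network $v_\theta$ to the velocity $v_t(x)=\mathbb E[\partial_tI_t\mid I_t=x]$ of an interpolant $I_t$ between $q$ and $p$. Let $T$ and $T_\theta$ be the time-one maps of the two fields, so that $p=T_\sharp q$, and put $p_\theta=[T_\theta]_\sharp q$. If $v_\theta$ is $L_v$-Lipschitz in space, then by [16],

$$\|T-T_\theta\|_2^2\le e^{1+2L_v}\,\mathcal L,\qquad \mathcal L=\mathbb E\,|v_\theta(t,I_t)-v_t(I_t)|^2.\tag{2}$$

By Grönwall's inequality, both $T_\theta$ and its inverse are then $e^{L_v}$-Lipschitz. Below, $T$ may be any Borel map from $\mathbb R^d$ to $\mathbb R^d$.

## 3. Source Distribution Steering

We first recall why the source may be tilted in place of the data, and then quantify the effect of replacing $T$ by $T_\theta$.

### 3.1. Equivalence of Source and Data Steering

Define

$$\tilde q\propto e^{\beta R\circ T}q,\qquad \tilde q_\theta\propto e^{\beta R\circ T_\theta}q,\qquad \tilde p_\theta=[T_\theta]_\sharp\tilde q_\theta .$$

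**Proposition 3.1** ([2, Theorem 1]). *We have $\tilde p=T_\sharp\tilde q$.*

This holds for Borel maps, since $\int\psi(T)e^{\beta R(T)}dq=\int\psi\, e^{\beta R}dp$ for every bounded Borel $\psi$.

### 3.2. Robustness to Transport Map Approximation

Fix the learned map, the reward and $\beta$. The best guarantee that can follow from a map error of at most $\epsilon$ is

$$\Omega(\epsilon)=\sup\big\{W_2(\tilde p,\tilde p_\theta):\ T\text{ Borel},\ \|T-T_\theta\|_2\le\epsilon\big\}.$$

This leads to the question:

*For a given reward, how large is $\Omega(\epsilon)$?*

After centering $R$, the result of [1] for a Gaussian source reads as follows.

**Theorem 3.2** ([1, Theorem A.7]). *If $T_\theta$ is $L$-Lipschitz and $R$ is bounded and $L_R$-Lipschitz, then $\Omega(\epsilon)\le(\sqrt\kappa+\beta LL_R\kappa^{3/2})\epsilon$.*

Its proof measures $R\circ T-R\circ T_\theta$ in $L_2(q)$. This is wasteful when the discrepancy lies in a thin layer, as it does near a jump of $R$. We instead test the discrepancy against

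$$\mathcal B=\{\phi:\mathbb R^d\to\mathbb R\text{ Lipschitz}:\ \|\phi\|_2\le1,\ \|\nabla\phi\|_2\le1\}.$$

Let $\omega(x,r)=\sup_{|y-x|<r}|R(y)-R(x)|$, with $\omega(x,0)=0$, and define

$$\mathcal M(\epsilon)=\sup\Big\{\int\omega\big(T_\theta(z),r(z)\big)\,|\phi(z)|\,q(dz):\ r\ge0,\ \|r\|_2\le\epsilon,\ \phi\in\mathcal B\Big\}.\tag{3}$$

The function $r$ distributes the error budget over the source space. The modulus involves only the reward and the learned map.

**Theorem 3.3** (Informal). *For every bounded Borel reward and every $L$-Lipschitz $T_\theta$,*

$$\Omega(\epsilon)\le\sqrt\kappa\,\epsilon+\beta L\kappa^{3/2}\mathcal M(\epsilon).$$

*If $T_\theta$ is bi-Lipschitz, then $\Omega(\epsilon)\asymp\epsilon+\beta\mathcal M(\epsilon)$ for all $\epsilon>0$. The constants depend only on $\kappa$ and the two Lipschitz constants.*

A Lipschitz reward has $\mathcal M(\epsilon)\le L_R\epsilon$, which recovers Theorem 3.2. In that case the constant can also be improved.

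**Theorem 3.4** (Informal). *In Theorem 3.2, $\kappa^{3/2}$ can be replaced by $\kappa\min\{1,\sqrt{3/\log(1+\kappa)}\}$. For $\kappa\ge8$, this coefficient is optimal up to a universal factor, and the coefficient $\sqrt\kappa$ is exactly optimal.*

The reduction to $\kappa$ already follows from the proof in [1] if one keeps the square root of the Poincaré constant. The logarithmic gain and the matching lower bound are our additions.

**Theorem 3.5** (Informal). *Let $T_\theta$ be bi-Lipschitz and $R=\mathbf 1_A$, with $0<p_\theta(A)<1$. For small $\epsilon$:*

- *(a) Every such event has $\Omega(\epsilon)\gtrsim\epsilon^{2/3}$.*
- *(b) If $A$ or its complement is convex, then $\Omega(\epsilon)\asymp\epsilon^{2/3}$.*
- *(c) If the $t$-neighborhood of $\partial A$ has $p_\theta$-mass $O(t)$, then $\Omega(\epsilon)\lesssim\epsilon^{1/3}/\sqrt{\log(1/\epsilon)}$. This is optimal over that class.*
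- *(d) If $A$ is a convex body, then $\Omega(\epsilon)\lesssim\epsilon^{2/3}$ uniformly in $\beta\in(0,\infty]$.*

## 4. Source Parallel Tempering

### 4.1. Algorithm

SPT [1] uses inverse temperatures $0=\beta_0<\dots<\beta_K=\beta$, step sizes $\pi/2\ge\vartheta_0\ge\dots\ge\vartheta_K>0$, and targets $\pi_k\propto e^{\beta_kR\circ T_\theta}q$. Its $K+1$ particles start as independent draws from $q$. An iteration has two stages.

1. **Local exploration.** Particle $k$ proposes $z\cos\vartheta_k+\xi\sin\vartheta_k$, with $\xi\sim q$, and applies the Metropolis rule for $\pi_k$.
2. **Replica exchange.** Adjacent particles are swapped in turn, with the Metropolis rule for $\bigotimes_k\pi_k$.

We take each acceptance decision to use fresh randomness. The output after $t$ iterations is the image of particle $K$ under $T_\theta$, and we denote its law by $\tilde p_t^{\rm SPT}$.

### 4.2. Theoretical Analysis of SPT

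Geometric convergence to $\tilde q_\theta$ is known [1, 3], and it needs only a bounded reward. It combines with Section 3 as follows.

**Corollary 4.1** (Informal). *For every bounded Borel reward there are explicit $C'<\infty$ and $\rho<1$ such that*

$$W_2(\tilde p,\tilde p_t^{\rm SPT})\le\sqrt\kappa\,\epsilon+\beta L\kappa^{3/2}\mathcal M(\epsilon)+LC'\rho^t .$$

*No sampler that knows only $(T_\theta,R,\beta,\epsilon)$ has worst-case error below $\Omega(\epsilon)/2$.*

## 5. Analytic Examples

### 5.1. A Flow-Matching Model with Error $\epsilon^{2/3}$

The supremum defining $\Omega$ allows irregular maps $T$, but the exponent $2/3$ already occurs for Lipschitz velocity fields.

Let $d=1$, $p=q$ and $I_t=x_0\cos(\pi t/2)+x_1\sin(\pi t/2)$, with $x_0,x_1$ independent. Then $v\equiv0$ and $T=\mathrm{id}$. For $h\in(0,1]$, take the 1-Lipschitz field $v_\theta(x)=(h-|x|)_+$. Both $\mathcal L$ and $\epsilon^2=\|T-T_\theta\|_2^2$ are at most $h^3$.

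Let $R=\mathbf 1_{[0,3]}$, and let $Z,Z_\theta\le1$ be the means of $e^{\beta(R-1)}$ under $p$ and $p_\theta$. The learned flow maps $[0,3]$ into itself and also carries $(-h/2,0)$ into it. Hence $Z_\theta-Z\ge c(1-e^{-\beta})h$ for a universal $c>0$.

On $[1,3]$ the two tilted laws are $q/Z$ and $q/Z_\theta$. Testing them against the 1-Lipschitz function $(1-|x-2|)_+$ gives

$$W_2(\tilde p,\tilde p_\theta)\ge c'(1-e^{-\beta})h\ge c'(1-e^{-\beta})\max\{\epsilon^{2/3},\mathcal L^{1/3}\}.$$

The same argument applies at $\beta=\infty$.

### 5.2. Dynamical System Trajectories

The trajectory experiments of [1] use $R=\operatorname{sign}C$. For Lorenz '63, $C$ is a constant minus a norm of a linear function, so it is concave. For FitzHugh–Nagumo, $C$ is a maximum of affine functions, so it is convex.

We have $R=\mathbf 1_{\{C>0\}}+\mathbf 1_{\{C\ge0\}}-1$. The modulus of $R$ is thus at least that of the first indicator, and at most the sum of the moduli of the two indicators. Theorems A.5 and A.9 give $\Omega(\epsilon)\asymp\epsilon^{2/3}$ for both tasks whenever $T_\theta$ is bi-Lipschitz. By (2), the stationary error is $O(\mathcal L^{1/3})$.

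### 5.3. A Discontinuous Reward with a Linear Rate

Let $d\ge3$, and let $R(x)=x_1/|x|$, with $R(0)=0$, be the cosine similarity to a fixed direction. Then $\omega(x,r)\le2r/|x|$. If $T_\theta^{-1}$ is $\ell^{-1}$-Lipschitz, we have $|T_\theta(z)|\ge\ell|z-z_0|$, where $z_0=T_\theta^{-1}(0)$.

Apply Hardy's inequality $\int\psi^2|z-z_0|^{-2}dz\le4(d-2)^{-2}\int|\nabla\psi|^2dz$ to $\psi=\phi\sqrt q$. With (4) below and Cauchy–Schwarz, it gives

$$\mathcal M(\epsilon)\le\frac{4\sqrt{1+d/2}}{\ell\,(d-2)}\,\epsilon .$$

So the linear rate of [1] holds for some discontinuous rewards, although it holds for no nontrivial binary one.

## 6. Concluding Remarks

We have characterized how the $L_2$ error of a learned map affects guidance with any bounded reward, and evaluated the answer for Lipschitz and binary rewards.

Some questions remain. The two sides of Theorem 3.3 differ by a power of $\kappa$ and by the distortion of $T_\theta$; we found the optimal dependence on $\kappa$ only over the Lipschitz class. Our constants for convex events can be exponential in $d$. We have not improved the mixing rate of SPT.

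# A. Proofs and Theoretical Analysis

## A.1. Preliminaries and Assumptions

Let $\Phi$ be the standard normal distribution function. We use three classical Gaussian inequalities [17].

- **Poincaré:** $\operatorname{Var}_q\phi\le\|\nabla\phi\|_2^2$.
- **Log-Sobolev:** $\operatorname{Ent}_q(\phi^2)\le2\|\nabla\phi\|_2^2$.
- **Isoperimetry:** if $q(B)=\Phi(b)$, the open $t$-neighborhood of $B$ has mass at least $\Phi(b+t)$.

For $\phi\in\mathcal B$, integration by parts gives

$$\int|\nabla(\phi\sqrt q)|^2dz+\frac14\int|z|^2\phi^2dq=\|\nabla\phi\|_2^2+\frac d2\|\phi\|_2^2\le1+\frac d2.\tag{4}$$

In dimension one, suppose that $q((a,\infty))=m\le1/8$. The tail bounds $aq(a)/(1+a^2)\le m\le e^{-a^2/2}$ and the inequality $q(a-1/a)\le e\,q(a)$ give

$$1\le a\le\sqrt{2\log(1/m)},\qquad q(z)\le6am\quad\text{on }[a-1/a,\,a].\tag{5}$$

**Assumption A.1.** The map $T_\theta:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz, and $R$ is bounded and Borel.

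**Assumption A.2.** For some $\ell>0$, $|T_\theta(z)-T_\theta(z')|\ge\ell|z-z'|$ for all $z,z'$.

Assumption A.1 is in force throughout, and Assumption A.2 is used only where stated. Together they make $T_\theta$ a bijection, by invariance of domain.

For a bounded $u$ with $\int u\,dq=0$, put

$$\|u\|_{-1}=\sup\Big\{\int u\phi\,dq:\ \phi\text{ Lipschitz},\ \|\nabla\phi\|_2\le1\Big\}.$$

By the Poincaré inequality, we may restrict this supremum to mean-zero $\phi\in\mathcal B$. The next lemma is standard; compare [8, 10].

**Lemma A.3.** *If $f,g$ are probability densities with respect to $q$ and $0<m\le f,g\le m'$, then*

$$\frac{\|f-g\|_{-1}}{\sqrt{m'}}\le W_2(fq,gq)\le\frac{\|f-g\|_{-1}}{\sqrt m}.$$

*Moreover, any probability measures $\mu,\nu$ with finite second moments satisfy*

$$W_2(\mu,\nu)\le2\sup\Big\{\int\psi\,d(\nu-\mu):\ \psi\in C_c^\infty,\ \int|\nabla\psi|^2d\mu\le1\Big\}.\tag{6}$$

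*Proof of Lemma A.3.* Riesz representation gives a field $V$ with $\|V\|_2\le\|f-g\|_{-1}$ and $\int V\cdot\nabla\psi\,dq=\int(g-f)\psi\,dq$ for all test functions $\psi$. With $f_s=(1-s)f+sg$, the curve $f_sq$ solves the continuity equation with velocity $V/f_s$. Its speed is at most $\|V\|_2/\sqrt m$, and $W_2$ is at most the integral of the speed [18, Theorem 8.3.1]. This gives the upper bound. The same argument proves (6), using $(1-s)\mu+s\nu\ge(1-s)\mu$ and $\int_0^1(1-s)^{-1/2}ds=2$.

For the lower bound, let $\mu_s$ be the $W_2$ geodesic from $fq$ to $gq$. Since $q$ is log-concave, $s\mapsto\int(d\mu_s/dq)^ndq$ is convex for each $n>1$ [18, Section 9.4]. Letting $n\to\infty$ gives $\mu_s\le m'q$. Therefore

$$\int(g-f)\psi\,dq\le W_2(fq,gq)\int_0^1\|\nabla\psi\|_{L_2(\mu_s)}ds\le\sqrt{m'}\,W_2(fq,gq)\|\nabla\psi\|_2$$

for $\psi\in C_c^\infty$, and by density for Lipschitz $\psi$. ∎

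**Lemma A.4.** *If $\phi\in\mathcal B$ and $H\le k$ is a probability density with respect to $q$, then*

$$\int\phi^2H\,dq\le k\min\{1,\ 3/\log(1+k)\}.$$

*Proof of Lemma A.4.* The bound $k$ is immediate. Put $s=k^{-1}\log(1+k)$. By convexity, $e^{sH}\le1+H$. The entropy inequality and the log-Sobolev inequality give

$$s\int\phi^2H\,dq\le\operatorname{Ent}_q(\phi^2)+\|\phi\|_2^2\log\int e^{sH}dq\le2+\log2<3.\qquad∎$$

## A.2. Formal Version of Theorem 3.3

**Theorem A.5.** *For every $\epsilon>0$,*

$$\kappa^{-1/2}\epsilon\le\Omega(\epsilon)\le\sqrt\kappa\,\epsilon+\beta L\kappa^{3/2}\mathcal M(\epsilon).\tag{7}$$

*Under Assumption A.2, also*

$$\Omega(\epsilon)\ge\frac{\beta\ell}{24\,\kappa^{7/2}}\,\mathcal M(\epsilon).\tag{8}$$

We first show that the oscillations in (3) can be realized by maps. Call a Borel map $T$ *admissible* if $\|T-T_\theta\|_2\le\epsilon$.

**Lemma A.6.** *The function $\omega$ is Borel, and*

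$$\mathcal M(\epsilon)=\sup\Big\{\int|R\circ T-R\circ T_\theta|\,|\phi|\,dq:\ T\text{ admissible},\ \phi\in\mathcal B\Big\}.$$

*Proof of Lemma A.6.* Choose points $y_j$ such that the pairs $(y_j,R(y_j))$ are dense in the graph of $R$. Since the balls defining $\omega$ are open,

$$\omega(x,r)=\sup_j|R(y_j)-R(x)|\,\mathbf 1\{|y_j-x|<r\}.$$

In particular, $\omega$ is Borel.

Given $r$ and $n$, consider $T_\theta(z)$ together with those $y_j$, $j\le n$, that satisfy $|y_j-T_\theta(z)|<r(z)$. Let $T_n(z)$ be the first of these points to maximize $|R(\cdot)-R(T_\theta(z))|$. Then $T_n$ is admissible, and monotone convergence proves "$\le$".

Conversely, let $T$ be admissible and not a.e. equal to $T_\theta$. Choose a set $E\subset\{T\ne T_\theta\}$ of small positive mass. For small $\eta>0$, the function $r=(1+\eta)|T-T_\theta|\mathbf 1_{E^c}$ has $\|r\|_2\le\epsilon$. Off $E$ we have $|R\circ T-R\circ T_\theta|\le\omega(T_\theta,r)$. Letting $q(E)\to0$ proves "$\ge$". ∎

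*Proof of Theorem A.5.* Subtract a constant from $R$, so that $1\le e^{\beta R}\le\kappa$. For an admissible $T$, put $\Delta=\beta(R\circ T-R\circ T_\theta)$. Since $\tilde q\le\kappa q$,

$$W_2\big(\tilde p,[T_\theta]_\sharp\tilde q\big)\le\sqrt\kappa\,\epsilon,\qquad\text{and so}\qquad W_2(\tilde p,\tilde p_\theta)\le\sqrt\kappa\,\epsilon+L\,W_2(\tilde q,\tilde q_\theta).\tag{9}$$

**Step 1: the upper bound.** For $s\in[0,1]$, let $f_s=Z_s^{-1}\exp(\beta R\circ T_\theta+s\Delta)$ be normalized with respect to $q$. Then $1\le Z_s\le\kappa$ and $1/Z_s\le f_s\le\kappa/Z_s$. The path is continuously differentiable in the supremum norm. Applying Lemma A.3 on each interval of a partition of $[0,1]$, and refining the partition, gives

$$W_2(\tilde q,\tilde q_\theta)\le\int_0^1\sqrt{Z_s}\,\|\partial_sf_s\|_{-1}\,ds.\tag{10}$$

Let $\phi\in\mathcal B$ have mean zero, and put $m_s=\int\phi f_s\,dq$. Differentiation gives

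$$\int\phi\,\partial_sf_s\,dq=\int\Delta\,(\phi-m_s)f_s\,dq.\tag{11}$$

We have $m_s^2\le\|f_s-1\|_2^2\le\kappa-1$. Hence $\|\phi-m_s\|_2^2\le\kappa$, and $(\phi-m_s)/\sqrt\kappa\in\mathcal B$. By Lemma A.6,

$$\|\partial_sf_s\|_{-1}\le\frac\kappa{Z_s}\sqrt\kappa\,\beta\mathcal M(\epsilon).$$

With (9) and (10), this proves the upper bound in (7).

**Step 2: the lower bound in (7).** Let $E_\eta$ be the centered ball of mass $\eta$, and take $T=T_\theta+\epsilon\eta^{-1/2}e_1\mathbf 1_{E_\eta}$. As $\eta\to0$, the measure $\tilde p$ gives mass at least $\eta/\kappa$ to points of norm at least $\epsilon\eta^{-1/2}-O(1)$. The function $\psi_b(x)=(|x|-b)_+$ is 1-Lipschitz, so

$$W_2(\tilde p,\tilde p_\theta)\ge\|\psi_b\|_{L_2(\tilde p)}-\|\psi_b\|_{L_2(\tilde p_\theta)}.$$

Letting $\eta\to0$ and then $b\to\infty$ gives $\Omega(\epsilon)\ge\epsilon/\sqrt\kappa$.

**Step 3: proof of (8).** Normalization could cancel a change in the weights. We prevent this by confining the change to a half-space.

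Fix an admissible $T$ and $0\le\phi\in\mathcal B$, and let $I=\int|\Delta|\phi\,dq$. Split the source space into four sets according to the signs of $\Delta$ and $z_1$. One of them contributes at least $I/4$. Reset $T=T_\theta$ outside that set. The new map is admissible, and from now on $T$ and $\tilde q$ refer to it.

Put $F=e^{\beta R\circ T}$ and $G=e^{\beta R\circ T_\theta}$, with means $Z_F$ and $Z_G$. The function $h=F-G$ has one sign and vanishes on a half-space $H$ bounded by $\{z_1=0\}$. Since $|e^x-e^y|\ge|x-y|$ for $x,y\ge0$, we have $|\int h\phi\,dq|\ge I/4$.

Let $\bar h=\int h\,dq$, $g=G/Z_G$ and $W=W_2(\tilde q,\tilde q_\theta)$. Define

$$u=h-\bar h\,g=Z_F\Big(\frac F{Z_F}-\frac G{Z_G}\Big).$$

Lemma A.3 gives $\|u\|_{-1}\le\kappa^{3/2}W$.

Test $u$ against $\psi=\sqrt2\,|z_1|\mathbf 1_H$. This function satisfies $h\psi=0$, $\|\nabla\psi\|_2=1$ and $\int\psi\,dq=\pi^{-1/2}$. As $g\ge1/Z_G$, we obtain $|\bar h|\le\sqrt\pi\,Z_G\|u\|_{-1}$. Also $\int g\phi\,dq\le\kappa/Z_G$. Therefore

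$$\frac I4\le\Big|\int u\phi\,dq\Big|+|\bar h|\int g\phi\,dq\le(1+\sqrt\pi\,\kappa)\|u\|_{-1}\le3\kappa^{5/2}W.$$

On the other hand, Assumption A.2, (9) and Step 2 give

$$\ell W\le W_2\big([T_\theta]_\sharp\tilde q,\tilde p_\theta\big)\le\sqrt\kappa\,\epsilon+\Omega(\epsilon)\le2\kappa\,\Omega(\epsilon).$$

Thus $\ell I\le24\kappa^{7/2}\Omega(\epsilon)$. Since $\mathcal B$ is closed under absolute values, Lemma A.6 shows that the supremum of $I$ is $\beta\mathcal M(\epsilon)$. ∎

*Remark A.7.* Step 1 uses only the Poincaré inequality of $q$. It therefore also covers the non-Gaussian sources allowed in [1], after rescaling them to have Poincaré constant one. By symmetry, the upper bound on $W_2(\tilde p,\tilde p_\theta)$ also holds when $T$ is Lipschitz and $T_\theta$ is merely Borel, with $T$ replacing $T_\theta$ in (3).

## A.3. Formal Version of Theorem 3.4

**Theorem A.8.** *If $R$ is $L_R$-Lipschitz, then*

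$$\Omega(\epsilon)\le\Big(\sqrt\kappa+\beta LL_R\,\kappa\min\Big\{1,\sqrt{\tfrac3{\log(1+\kappa)}}\Big\}\Big)\epsilon.$$

*Conversely, fix $\kappa\ge8$. Suppose that $\Omega(\epsilon)\le(C_1+C_2\beta LL_R)\epsilon$ for all $\epsilon>0$ and all one-dimensional instances with this $\kappa$. Then*

$$C_1\ge\sqrt\kappa,\qquad C_2\ge\frac\kappa{40\sqrt{\log\kappa}}.$$

*Proof of Theorem A.8.* By Cauchy–Schwarz and Lemma A.4, the right side of (11) is at most

$$\Big(\int\Delta^2f_s\,dq\Big)^{1/2}\Big(\int\phi^2f_s\,dq\Big)^{1/2}\le\sqrt{\frac\kappa{Z_s}}\,\beta L_R\epsilon\,\sqrt{\kappa\min\{1,3/\log(1+\kappa)\}}.$$

The upper bound follows from (9) and (10).

For the converse, take $T_\theta=\mathrm{id}$ and $\beta=1$.

**The coefficient $C_1$.** Let $R(x)=\min\{\Lambda x_+,\log\kappa\}$ and $Z=\int e^Rdq$. In Step 2 above, the displaced set now has tilted mass $\eta\kappa/(Z+o(1))$. Hence $\sqrt{\kappa/Z}\le C_1+C_2\Lambda$. As $\Lambda\to0$ we have $Z\to1$, so $C_1\ge\sqrt\kappa$.

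**The coefficient $C_2$.** Let $m=1/\kappa$, and take $a$ as in (5). For $b\in(0,1]$ and $\Lambda>0$, define

$$D=\{a+2bj/\Lambda:\ j=0,1,\dots\},\qquad R(x)=\big(\log\kappa-\Lambda\operatorname{dist}(x,D)\big)_+ .$$

Let $T$ fix $(-\infty,a]$ and round each $z>a$ to a nearest point of $D$. Then $R$ is $\Lambda$-Lipschitz and $\|T-T_\theta\|_2\le b\sqrt m/\Lambda$.

Put $c_b=(1-e^{-b})/b$, $c_0=1$ and $Y_b=1-m+c_b$. On $(a,\infty)$, the function $e^R$ is periodic with mean $\kappa c_b$. As $\Lambda\to\infty$, the laws $\tilde p$ and $\tilde p_\theta$ therefore converge weakly to $\mu_0$ and $\mu_b$, where

$$\mu_b=Y_b^{-1}\big(\mathbf 1_{z\le a}+\kappa c_b\mathbf 1_{z>a}\big)q.$$

Lower semicontinuity of $W_2$ gives $W_2(\mu_0,\mu_b)\le C_2b\sqrt m$.

For $u<(1-m)/Y_0$, the $u$-quantile of $\mu_b$ is $\Phi^{-1}(Y_bu)$. Moreover, $(Y_0-Y_b)/b\to1/2$ as $b\to0$. The quantile formula for $W_2$ and Fatou's lemma yield

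$$C_2^2m\ge\frac14\int_0^{(1-m)/Y_0}\frac{u^2\,du}{q(\Phi^{-1}(Y_0u))^2}=\frac1{4Y_0^3}\int_{-\infty}^a\frac{\Phi(z)^2}{q(z)}\,dz.$$

Restrict the last integral to $[a-1/a,a]$, where $\Phi\ge1/2$. Using $Y_0\le2$ and (5), we get $C_2^2m\ge1/(768\,a^2m)$. Hence $C_2^2\ge\kappa^2/(1536\log\kappa)$. ∎

## A.4. Formal Version of Theorem 3.5

Let $R=\mathbf 1_A$, where $A$ is Borel and $0<p_\theta(A)<1$. Define

$$\sigma(x)=\operatorname{dist}(x,A)-\operatorname{dist}(x,A^c),\qquad\delta(z)=|\sigma(T_\theta(z))|.$$

Then $\omega(T_\theta(z),r)=\mathbf 1\{r>\delta(z)\}$, and so

$$\mathcal M(\epsilon)=\sup\Big\{\int_{\{r>\delta\}}|\phi|\,dq:\ r\ge0,\ \|r\|_2\le\epsilon,\ \phi\in\mathcal B\Big\}.\tag{12}$$

Parts (a)–(c) below transfer to $\Omega$ through Theorem A.5.

**Theorem A.9.**

*(a) Let $b=\Phi^{-1}(p_\theta(A))$ and $c=\min_{[b,b+1]}\Phi'$. Then $\mathcal M(\epsilon)\ge(c\epsilon/L)^{2/3}$ for $\epsilon\le L\sqrt c$.*

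*(b) Suppose that Assumption A.2 holds and that $A$ or $A^c$ is convex. Then $\mathcal M(\epsilon)\le3(S_0\epsilon)^{2/3}$, where $S_0=10\,d\,\ell^{-1}(L/\ell)^d$.*

*(c) Suppose that $q(\delta<t)\le St$ for all $t>0$. Then*

$$\mathcal M(\epsilon)\le\sqrt{\frac{3m}{\log(1+1/m)}},\qquad m=2(S\epsilon)^{2/3}.$$

*Conversely, let $d=1$ and $T_\theta=\mathrm{id}$. For each $\epsilon\le8^{-3/2}$ there is an event with $S=4$ and $\mathcal M(\epsilon)\ge\epsilon^{1/3}/\sqrt{10\log(1/\epsilon)}$.*

*(d) Suppose that Assumption A.2 holds and that $A$ is compact and convex with nonempty interior. There are $C,\epsilon_0>0$, depending only on $A,d,L,\ell$ and a bound on $|T_\theta(0)|$, such that $\Omega(\epsilon)\le C\epsilon^{2/3}$ for all $\epsilon\le\epsilon_0$ and all $\beta\in(0,\infty]$. Here $\beta=\infty$ means conditioning on $A$.*

The convex case rests on a trace inequality.

**Lemma A.10.** *In the setting of (b), $\int_{\{\delta<t\}}\phi^2dq\le S_0t$ for all $t>0$ and $\phi\in\mathcal B$.*

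*Proof of Lemma A.10.* Complementing $A$ does not change $\delta$, so assume that $A$ is convex. Its signed distance $\sigma$ is then convex, and $1=|\nabla\sigma|\le\sum_i|\partial_i\sigma|$ almost everywhere.

Let $\Psi\ge0$ be Lipschitz with compact support. On each line parallel to $e_i$, the function $\sigma$ has at most two monotone pieces. On such a line,

$$\int\mathbf 1_{|\sigma|<t}\,|\partial_i\sigma|\,dx_i\le4t,\qquad\sup\Psi\le\frac12\int|\partial_i\Psi|\,dx_i .$$

Integrating over the lines and summing over $i$ gives

$$\int_{\{|\sigma|<t\}}\Psi\,dx\le2t\sqrt d\int|\nabla\Psi|\,dx.$$

By density we may take $\phi\in\mathcal B\cap C_c^\infty$. Apply the last bound to $\Psi=(\phi^2q)\circ T_\theta^{-1}$. Since $\ell^d\le|\det\nabla T_\theta|\le L^d$ almost everywhere,

$$\int_{\{\delta<t\}}\phi^2dq\le2t\sqrt d\,\ell^{-1}(L/\ell)^d\int\big(2|\phi||\nabla\phi|+|z|\phi^2\big)dq.$$

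By (4) and Cauchy–Schwarz, the last integral is at most $2+\sqrt{4+2d}\le5\sqrt d$. ∎

*Proof of Theorem A.9.*

**(a)** Let $B=T_\theta^{-1}(A)$ and $t=(\epsilon^2/(cL^2))^{1/3}\le1$. By isoperimetry, the points outside $B$ at distance less than $t$ from $B$ have mass at least $ct$. They satisfy $\delta<Lt$. Choose a subset $E$ of mass exactly $ct$, and use $r=Lt\mathbf 1_E$ and $\phi=1$ in (12). Then $\|r\|_2=\epsilon$, so $\mathcal M(\epsilon)\ge ct=(c\epsilon/L)^{2/3}$.

**(b)** Apply Lemma A.10 to $\phi$ and to the constant $1$. By Cauchy–Schwarz, $\int_{\{\delta<t\}}|\phi|\,dq\le S_0t$. Writing $\delta^{-2}=\int_\delta^\infty2u^{-3}du$, we also obtain

$$\int_{\{\delta\ge t\}}\frac{\phi^2}{\delta^2}\,dq\le\int_t^\infty2u^{-3}S_0u\,du=\frac{2S_0}t.$$

Consequently,

$$\int_{\{r>\delta\}}|\phi|\,dq\le S_0t+\int_{\{\delta\ge t\}}\frac r\delta\,|\phi|\,dq\le S_0t+\epsilon\sqrt{2S_0/t}.$$

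The choice $t=(\epsilon^2/S_0)^{1/3}$ gives $(1+\sqrt2)(S_0\epsilon)^{2/3}$.

**(c)** With $t=(\epsilon^2/S)^{1/3}$, we have $q(r>\delta)\le St+\epsilon^2/t^2=m$. If $m>1$, the claim follows from $\mathcal M\le1$. Otherwise, enlarge $\{r>\delta\}$ to a set $E$ of mass $m$. Lemma A.4 with $H=\mathbf 1_E/m$ gives $\int_E\phi^2dq\le3/\log(1+1/m)$. Cauchy–Schwarz proves the upper bound.

For the converse, reset $m=\epsilon^{2/3}$, take $a$ as in (5), and let

$$A=\bigcup_{j\ge0}\big(a+2jm,\ a+(2j+1)m\big).$$

Then $\delta$ is the distance to $\{a+jm:j\ge0\}$. For $t\ge m$ we have $q(\delta<t)\le q(z>a-t)\le2t$. For $t<m$, monotonicity of the density on $(0,\infty)$ gives

$$q(\delta<t)\le2t\sum_{j\ge-1}q(a+jm)\le2t\Big(\frac2{\sqrt{2\pi}}+1\Big)\le4t.$$

Take $r=m\mathbf 1_{z>a}$. Then $\|r\|_2=\epsilon$, and $r>\delta$ on $(a,\infty)$. By (5), the function

$$\phi(z)=\frac{\min\{1,(1+a(z-a))_+\}}{a\sqrt{7m}}$$

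belongs to $\mathcal B$. Thus $\mathcal M(\epsilon)\ge\sqrt m/(a\sqrt7)\ge\sqrt{m/(14\log(1/m))}$, which implies the claim.

**(d)** We first treat hard conditioning, by folding the exterior of $A$ into $A$. In this part, $C$ and $c$ denote constants with the stated dependence.

*The folding map.* Translate so that $0$ is interior to $A$, and let $\gamma$ be the gauge of $A$. Let $\chi(u)=u$ on $[0,1]$, and continue $\chi$ as a zigzag between $1$ and $1/2$ with slopes $\pm1$. Define $P(x)=\chi(\gamma(x))\,x/\gamma(x)$, with $P(0)=0$. This map is Lipschitz, takes values in $A$, and fixes $A$ pointwise.

For $j\ge2$, the map $P$ is injective on the shell $\{j/2<\gamma<(j+1)/2\}$. Almost everywhere on this shell,

$$|\det\nabla P|=(\chi(\gamma)/\gamma)^{d-1}\ge(j+1)^{1-d}.$$

Since $T_\theta$ is bi-Lipschitz, the density of $p_\theta$ is at most $Ce^{-cj^2}$ on the shell, and lies between $c$ and $C$ on $A$. Write $p^A$ and $p_\theta^A$ for the laws conditioned on $A$. Summing over the shells gives

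$$P_\sharp p_\theta\le C\,p_\theta^A.\tag{13}$$

*The case $\beta=\infty$.* Fix an admissible $T$. Let $\alpha=p(A)$, $\alpha_\theta=p_\theta(A)\ge c$ and $h=\mathbf 1_A\circ T-\mathbf 1_A\circ T_\theta$. By Lemma A.6 and (b),

$$|\alpha-\alpha_\theta|\le\mathcal M(\epsilon)\le C\epsilon^{2/3}.$$

Choose $\epsilon_0\le1$ small enough that $\alpha\ge\alpha_\theta/2$.

The densities $f=\mathbf 1_A\circ T/\alpha$ and $g=\mathbf 1_A\circ T_\theta/\alpha_\theta$ satisfy $f-g=(h-(\alpha-\alpha_\theta)g)/\alpha$. Hence

$$\|f-g\|_{-1}\le\alpha^{-1}\big(1+\alpha_\theta^{-1/2}\big)\mathcal M(\epsilon)\le C\epsilon^{2/3}.$$

Let $\nu=[P\circ T_\theta]_\sharp(fq)$, and note that $[P\circ T_\theta]_\sharp(gq)=p_\theta^A$. For $\psi\in C_c^\infty$, the chain rule and (13) give

$$\int\psi\,d(\nu-p_\theta^A)\le\|f-g\|_{-1}\,\|\nabla(\psi\circ P\circ T_\theta)\|_2\le C\epsilon^{2/3}\|\nabla\psi\|_{L_2(p_\theta^A)}.$$

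By (6), $W_2(\nu,p_\theta^A)\le C\epsilon^{2/3}$. Wherever $f>0$ we have $T=P\circ T$, so

$$W_2^2(p^A,\nu)\le\int|P\circ T-P\circ T_\theta|^2f\,dq\le C\epsilon^2.$$

Therefore $W_2(p^A,p_\theta^A)\le C\epsilon^{2/3}$.

*Finite $\beta$.* Put $\tau=e^{-\beta}$. Then

$$\tilde p=\lambda p+(1-\lambda)p^A,\qquad\lambda=\frac\tau{\tau+(1-\tau)\alpha},$$

and similarly for $\tilde p_\theta$, with weight $\lambda_\theta$. Both weights are at least $\tau$, and $|\lambda-\lambda_\theta|\le\tau|\alpha-\alpha_\theta|/(\alpha\alpha_\theta)$.

By joint convexity of $W_2^2$, the law $\tilde p$ is within $C\epsilon^{2/3}$ of $\lambda p_\theta+(1-\lambda)p_\theta^A$. This last measure and $\tilde p_\theta$ are the images under $T_\theta$ of the measures with $q$-densities $\lambda+(1-\lambda)g$ and $\lambda_\theta+(1-\lambda_\theta)g$. Both densities are at least $\tau$. By Lemma A.3, the distance between the images is at most

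$$L\tau^{-1/2}|\lambda-\lambda_\theta|\,\|1-g\|_2\le C\sqrt\tau\,\epsilon^{2/3}.$$

The triangle inequality completes the proof. ∎

## A.5. Formal Version of Corollary 4.1

**Corollary A.11.** *Let $\|T-T_\theta\|_2\le\epsilon$ and $\rho=1-(1-\cos\vartheta_K)/\kappa$. For every $t\ge0$,*

$$W_2(\tilde p,\tilde p_t^{\rm SPT})\le\Omega(\epsilon)+\sqrt2\,L\,\kappa^{(K+1)/2}\rho^t,$$

*where $\Omega(\epsilon)$ obeys Theorems A.5, A.8 and A.9. Moreover, every probability measure $\nu$ that does not depend on $T$ satisfies*

$$\sup_{T\text{ admissible}}W_2(\tilde p,\nu)\ge\Omega(\epsilon)/2.$$

The sampling term comes from a standard comparison argument; compare [1, 3]. We include it to confirm that it needs no continuity of $R$. Its prefactor is larger than the one stated in [1], because we use the divergence of the joint initial law: particle $K$ alone is not a Markov chain.

*Proof of Corollary A.11.* Normalize $\inf R=0$, so that $1/Z_k\le d\pi_k/dq\le\kappa/Z_k$, where $Z_k$ is the normalizing constant of $\pi_k$. Let $Q_k$ be the proposal kernel at level $k$, and $M_k$ its Metropolis kernel. Then

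$$\pi_k(dx)M_k(x,dy)\ge Z_k^{-1}q(dx)Q_k(x,dy).$$

Integrating $\frac12(\psi(x)\mp\psi(y))^2$ gives

$$\langle\psi,(I\mp M_k)\psi\rangle_{\pi_k}\ge Z_k^{-1}\langle\psi,(I\mp Q_k)\psi\rangle_q .$$

The Hermite polynomials diagonalize $Q_k$, with eigenvalues $\cos^n\vartheta_k\ge0$. The two forms are therefore at least $\kappa^{-1}(1-\cos\vartheta_k)\operatorname{Var}_{\pi_k}\psi$ and $\kappa^{-1}\|\psi\|_{L_2(\pi_k)}^2$, respectively. As $M_k$ is self-adjoint, its norm on mean-zero functions is at most $\rho$.

The tensor product of the $M_k$ obeys the same bound, and the swaps are $L_2$ contractions. The initial joint $\chi^2$-divergence is at most $\kappa^K$. After $t$ iterations, the law $\nu_t$ of particle $K$ therefore satisfies $\chi^2(\nu_t\|\tilde q_\theta)\le\kappa^K\rho^{2t}$.

For bounded rewards, $W_2^2(\nu_t,\tilde q_\theta)\le2\kappa\,\chi^2(\nu_t\|\tilde q_\theta)$ by [1, Lemma A.10]. Pushing forward by $T_\theta$ and using the triangle inequality proves the first claim.

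For the second, $W_2(\tilde p,\tilde p_\theta)\le W_2(\tilde p,\nu)+W_2(\tilde p_\theta,\nu)$, and $\tilde p_\theta$ is itself the target for the admissible choice $T=T_\theta$. Taking the supremum over $T$ finishes the proof. ∎
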